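\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathsf N}
\newcommand{\CC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\rb}{\rho_{bug}}

\title{A Margin Argument for Maze-Testing Networks\\
and the Error Law below Their Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ringel and de Bem proved that a deep sigmoid convolutional network decides
reachability in mazes exactly once its weight scale $\lambda$ reaches
$\lambda_c\approx 9.727$. We prove this theorem from a single inequality, with the
same threshold and depth and with no case analysis. We then turn to their heuristic
formulas for the error at $\lambda=\lambda_c-\delta$. These are false as printed: the
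density of spontaneous activations is $\exp(-(\kappa+o(1))/\sqrt\delta)$, not
$\exp(-C'/\delta)$. We prove the corrected law by comparison arguments, without
spectral theory. To the same precision, and uniformly in the maze size, we also prove
their relation between this density and the test error.
\end{abstract}

\section{Introduction}

Mazes are a convenient setting in which to ask whether a deep network can execute an
algorithm. Search procedures have been coded by hand into ReLU networks (Earle et al.
(2023)), and trained networks have been examined for the procedures they learn
(Knutson et al. (2024)). Sigmoid networks raise a particular difficulty. Their
activations are never exactly binary, and the errors may accumulate with depth.

Ringel \& de Bem (2018), henceforth RdB, studied such a network on percolation mazes.
Their theorem is that it performs breadth-first search (BFS), and so classifies every
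maze correctly, whenever $\lambda\ge\lambda_c$. Their proof sets separate thresholds
for \emph{On} and \emph{Off} activations, sorts the $2^{10}$ local patterns into three
cases, and settles one case by evaluating the sigmoid numerically.

Our proof replaces these steps by one observation: on binary inputs the argument of
each neuron is $\lambda$ times a half-integer. The symmetry of the sigmoid then handles
all patterns together. Simulating threshold units by rescaled sigmoids is an old idea
(Omlin \& Giles (1996); \v S\'{\i}ma (1997); Carrasco et al. (2000)), and we claim no
credit for it. The point here is that its plainest form already attains $\lambda_c$.

RdB also derived, heuristically, how the network fails just below $\lambda_c$. Rare
black regions switch themselves on, and these ``bugs'' cause errors when they are
connected to the exit. We prove that this picture is right but that the predicted rate
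is not. The critical region has radius of order $\delta^{-1/4}$, a scale familiar from
nucleation near a spinodal (Unger \& Klein (1984)). Our combination of coarse-graining
with an extremal property of the disc follows the pattern of work on random obstacles
(Sznitman (1998)). Inverse-square barriers (Keller (1957); Osserman (1957)) and the
test-function method (Mitidieri \& Pohozaev (2001)) are also borrowed tools.

Secs.~\ref{sec:maze} and~\ref{sec:arch} fix the problem and the network.
Sec.~\ref{sec:bfs} contains the whole proof of the main theorem and uses no outside
result. Sec.~\ref{sec:err} treats the error below the threshold, with two computations
deferred to the Appendix.

\section{The Maze-testing problem}\label{sec:maze}

A maze is an $L\times L$ array of black and white cells, and $I$ is the indicator of the
black ones. A sample consists of a maze and a $2\times2$ starting square $S$. The target
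$T$ is the central $2\times2$ square. BFS produces the sets
\[
B_0=S,\qquad B_{t+1}=\{\text{black cells in $B_t$ or adjacent to it}\},
\]
where adjacency is horizontal or vertical. The sample is \emph{Solvable} if $B_t$ meets
$T$ for some $t\ge1$, and \emph{Unsolvable} otherwise. From $t=1$ on, the sets grow
strictly until they become constant, so they are constant for $t\ge L^2$.

A path may thus leave from any cell of $S$, as it does in the network of RdB. To allow
only black starting cells, replace $S$ by its black part. Theorem~\ref{thm:bfs} holds
for any set $S$.

\section{The network}\label{sec:arch}

Extend all images by zero outside the maze. Write $\N H(x)$ for the sum of $H$ over $x$
and its four neighbors, and let $\sigma(z)=1/(1+e^{-z})$. The network computes
\begin{equation}\label{eq:net}
H_0=\one_S,\qquad H_{t+1}=\sigma\big(\lambda(\N H_t+5I-\tfrac{11}{2})\big).
\end{equation}
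After $n$ layers, a logistic unit with logits $\pm\lambda(\sum_{x\in T}H_n(x)-\frac12)$
outputs Solvable exactly when $\sum_{x\in T}H_n(x)\ge\frac12$.

These are the weights of RdB with two misprints repaired. First, their Sec.~4 prints
$5\lambda_c$ and $-5.5\lambda_c$ where their appendix has $5\lambda$ and $-5.5\lambda$.
The latter must be meant, since otherwise, for large $\lambda$, every black cell exceeds
$\frac12$ after two layers. Second, the sign of their readout matrix must be reversed,
since as printed the output is constant.

\section{An exact solution: Breadth-first search from one inequality}\label{sec:bfs}

Put $\ell(y)=\log\frac{1-y}{y}$, so that $\sigma(-\ell(y))=y$, and define
\[
\lambda_c=\min_{0<y<1/10}\ \frac{\ell(y)}{\frac12-5y}.
\]
The ratio diverges at both ends of the interval, so the minimum is attained at some
$v<\frac1{10}$. By definition,
\begin{equation}\label{eq:margin}
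\sigma\big(-\lambda(\tfrac12-5v)\big)\le v\qquad\text{for all }\lambda\ge\lambda_c .
\end{equation}
This is the threshold of RdB, the least $\lambda$ at which
$y\mapsto\sigma(\lambda(5y-\frac12))$ has a fixed point below $\frac12$. The values
$\lambda_c\approx9.727$ and $v\approx0.021$ play no role in the proof.

\begin{theorem}\label{thm:bfs}
Let $\lambda\ge\lambda_c$. For every sample and every $t$, we have
$|H_t-\one_{B_t}|\le v$ at every cell. The network outputs Solvable if and only if $B_n$
meets $T$. In particular, it labels every sample correctly when $n\ge L^2$.
\end{theorem}

\begin{proof}
The bound holds at $t=0$. Suppose it holds at $t$. The quantity
$\N\one_{B_t}+5I-\frac{11}2$ lies in $\Z+\frac12$ and is positive exactly on $B_{t+1}$.
Replacing $\one_{B_t}$ by $H_t$ moves it by at most $5v<\frac12$, to a number $z$ of the
same sign with $|z|\ge\frac12-5v$. Since $1-\sigma(u)=\sigma(-u)$,
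Eq.~\eqref{eq:margin} gives
\[
|H_{t+1}-\one_{B_{t+1}}|=\sigma(-\lambda|z|)\le v .
\]
Finally, $\sum_{x\in T}H_n(x)$ is within $4v<\frac12$ of the integer $|B_n\cap T|$.
\end{proof}

The theorem includes the finite-depth statement of RdB: Unsolvable samples are labelled
correctly at every depth $n\ge1$, and Solvable ones as soon as $n$ reaches the length of
a shortest path. It also shows that \emph{On} activations are at least
$1-v\approx0.979$.

\section{The error landscape below the threshold}\label{sec:err}

Now let $\lambda=\lambda_c-\delta$ with $\delta\downarrow0$. Cells are black
independently with a fixed probability $p\in(0,1)$, and $S$ is placed uniformly and
independently. RdB take $p=p_c$, the percolation threshold. We use three quantities from
their analysis.
\begin{itemize}
\item The \emph{bug density} $\rb$ is $l^{-2}$ times the probability that an $l\times l$
maze, run from $H_0=0$, ever has an activation above $\frac12$. We fix
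$l=\lceil1/\delta\rceil$.
\item The \emph{error} $err$ is the probability of the output Solvable given that the
sample is Unsolvable. This is the $p_{err}$ of RdB, which they identify with the
normalized test error.
\item The \emph{central cluster} is the union of the black clusters meeting $T$. Its
number of cells is $s$.
\end{itemize}
Let $D_R$ be the open disc of radius $R$ about the origin. Let $R_*$ be the supremum of
the $R$ for which $D_R$ carries a smooth function with
\begin{equation}\label{eq:pde}
-\Delta u\ge u^2+1 .
\end{equation}
Appendix~\ref{app:disc} shows that $1\le R_*<\infty$.

\begin{theorem}\label{thm:err}
As $\delta\downarrow0$,
\begin{equation}\label{eq:bug}
\rb=\exp\Big(-\frac{\kappa+o(1)}{\sqrt\delta}\Big),\qquad
\kappa=\frac{2\pi R_*^2\log(1/p)}{5\sqrt{(1-2v)(1-10v)}} .
\end{equation}
Moreover, uniformly in $L\ge1/\delta$ and $n\ge2L^2$,
\begin{equation}\label{eq:err}
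err=e^{o(1/\sqrt\delta)}\;\EE\min(1,\rb\, s).
\end{equation}
\end{theorem}

We prove Eq.~\eqref{eq:bug} in Sec.~\ref{sec:bugs} and Eq.~\eqref{eq:err} in
Sec.~\ref{sec:effect}. Three consequences of Eq.~\eqref{eq:net} are used throughout.
The layer is increasing in $H_t$. A white cell has $H_t\le\sigma(-\lambda/2)$ for all
$t\ge1$. If $H_t(x)>\frac12$, then $H_{t+1}>\frac12$ at every black cell equal or
adjacent to $x$. The last fact shows that Solvable samples are never mislabelled when
$n\ge L^2$. The letters $c,C$ denote positive constants independent of $\delta$, $L$,
$n$ and the maze.

\subsection{The emergence of bugs}\label{sec:bugs}

Let $\Delta_1=\N-5$ be the lattice Laplacian, and set
$q_\lambda(y)=5y-\frac12+\ell(y)/\lambda$. On black cells Eq.~\eqref{eq:net} reads
\begin{equation}\label{eq:inv}
q_\lambda(H_{t+1})=5H_{t+1}-\N H_t .
\end{equation}
Since $5y-q_\lambda(y)$ increases with $y$, this gives a comparison rule. Suppose that
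$H_t\le U$ at a black cell $x$ and its neighbors, and that $0<U(x)<1$. Then
\begin{equation}\label{eq:comp}
-\Delta_1U(x)\ge q_\lambda(U(x))\quad\Longrightarrow\quad H_{t+1}(x)\le U(x).
\end{equation}

The function $q_\lambda=q_{\lambda_c}+\delta\ell/(\lambda\lambda_c)$ is convex on
$(0,\frac12]$. By the definition of $\lambda_c$, the function $q_{\lambda_c}$ attains its
minimum $0$ on that interval at $v$. Hence $5\lambda_cv(1-v)=1$, and Taylor expansion
gives
\[
q_\lambda(y)=\alpha\delta+\beta(y-v)^2+o\big(\delta+(y-v)^2\big),\qquad
\alpha=\frac{1-10v}{2\lambda_c},\quad\beta=\frac{25\lambda_c(1-2v)}2 .
\]
We therefore rescale by
\[
h=(\alpha\beta\delta)^{1/4},\qquad Q_h(u)=\beta h^{-4}q_\lambda(v+h^2u/\beta).
\]
Then $Q_h(u)\to u^2+1$ and $Q_h'(u)\to2u$ locally uniformly. On the whole range
$0<v+h^2u/\beta\le\frac12$, the function $Q_h$ is convex and $Q_h(u)\ge cu^2$, because
$q_\lambda(y)\ge q_{\lambda_c}(y)\ge c(y-v)^2$ on $(0,\frac12]$.

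The next two lemmas show that the black area needed for a bug is about $\pi R_*^2/h^2$.

\subsubsection{A large black disc produces a bug}

\begin{lemma}\label{lem:on}
Fix $R>R_*$ and let $\delta$ be small. If all cells within distance $R/h$ of some cell
are black, then one of them exceeds $\frac12$ within $\delta^{-2}$ layers, for any
$H_0\ge0$.
\end{lemma}

\begin{proof}
By monotonicity we may take $H_0=0$, and then $H_t$ increases with $t$. Center the disc
at the origin and suppose that the claim fails along a sequence $\delta\to0$.

The disc has $O(\delta^{-1/2})$ cells. So for some $t$ with $t+1\le\delta^{-2}$, the sum
of $H_{t+1}-H_t$ over the disc is $O(\delta^{3/2})=o(h^4)$. Write
$H_{t+1}(x)=v+h^2u_h(hx)/\beta$, and let $\Delta_h$ be the five-point Laplacian on
$h\Z^2$, normalized by $h^{-2}$. Eq.~\eqref{eq:inv} gives, uniformly on compact subsets
of $D_R$,
\begin{equation}\label{eq:uh}
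-\Delta_hu_h\ge Q_h(u_h)-o(1).
\end{equation}
For $\chi\in C_c^\infty(D_R)$ we have $|\Delta_h\chi^4|\le C(\chi^2+h^2)$. Also
$h^2|u_h|\le\beta$. Multiplying Eq.~\eqref{eq:uh} by $\chi^4$ and summing by parts yields
\[
h^2\sum\chi^4u_h^2\le C+Ch^2\sum\chi^2|u_h| .
\]
By Cauchy--Schwarz the left side is bounded. So a subsequence of the $u_h$, viewed as
step functions, converges weakly in $L^2_{loc}(D_R)$ to some $u$.

For each real $r$, convexity gives $Q_h(u_h)\ge Q_h(r)+Q_h'(r)(u_h-r)$. Passing to the
limit in Eq.~\eqref{eq:uh}, we get $-\Delta u\ge2ru+1-r^2$ in distributions. These
inequalities are linear, so they all hold pointwise for a mollification $\tilde u$ of $u$
on $D_{R'}$, where $R_*<R'<R$. Choosing $r=\tilde u(x)$ at each point gives
Eq.~\eqref{eq:pde} on $D_{R'}$, contrary to the definition of $R_*$.
\end{proof}

\subsubsection{Smaller black regions do not}

Fix $R<R_*$. Divide $\Z^2$ into square \emph{tiles} of side $m=\lceil h^{-1/2}\rceil$.
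A \emph{room} is an edge-connected union of $k=\lceil\pi R^2/(hm)^2\rceil=O(1/h)$
all-black tiles.

\begin{lemma}\label{lem:off}
Let $\delta$ be small, and let $\CC$ be a union of black clusters containing no room. If
$H_0=0$ on $\CC$ and its neighbors, then $H_t<\frac1{10}$ on $\CC$ for all $t$.
\end{lemma}

The proof uses two facts, established in Appendices~\ref{app:disc} and~\ref{app:phi}.
\begin{itemize}
\item[(A)] There are $M\ge1$ and $\eta>0$ such that every bounded open set of area at most
$\pi R^2$ carries a distributional solution of $-\Delta u=u^2+1+\eta$ with $|u|\le M$.
\item[(B)] The function $\phi(z)=1/(|z|^2+\frac14)$ satisfies $\Delta_1\phi\ge\phi^2$ on
$\Z^2\setminus\{0\}$.
\end{itemize}

\begin{proof}
Choose $C_1$ so that $q_\lambda(y)\le C_1(\delta+(y-v)^2)$ whenever $|y-v|\le v/2$ and
$\delta\le1$. Fix $\gamma>0$ so small that
\[
4\gamma\le v/2,\qquad v-4\gamma>\sigma(-\lambda_c/2),\qquad
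C_1(1+\beta/\alpha)\gamma\le1,
\]
and put $\varepsilon=\frac14\sqrt{\gamma\beta/M}$.

Regard cells as closed unit squares. Let $\Omega$ be the interior of the union of the
tiles contained in $\CC$, scaled by $h$. Each component of $\Omega$ has fewer than $k$
tiles, hence area less than $\pi R^2$. Apply (A) on each component, extend by zero, and
mollify at radius $\varepsilon$. The result $u$ has $|u|\le M$, and its derivatives are
bounded independently of $h$ and $\CC$. By Jensen's inequality,
$-\Delta u\ge u^2+1+\eta$ at every point whose closed $\varepsilon$-neighborhood lies in
$\Omega$. On $\Z^2$ define
\[
V(x)=v+\frac{h^2}\beta u(hx),\qquad
V_y(x)=v+\frac{2Mh^2}\beta-\gamma\phi(x-y),\qquad
U=\min\Big(V,\ \min_{y\notin\CC}V_y\Big).
\]
We claim that $-\Delta_1U\ge q_\lambda(U)$ at each $x\in\CC$. It suffices to check this
for a function attaining the minimum at $x$, since $U$ lies below that function at the
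neighbors.

Suppose that $V_y$ attains it, and write $\phi=\phi(x-y)$. From $V_y(x)\le V(x)$ we get
$\gamma\phi\ge Mh^2/\beta$. Hence $|V_y(x)-v|\le\gamma\phi\le4\gamma$ and
$\delta\le(\beta/\alpha)\gamma^2\phi^2$. By (B),
\[
q_\lambda(V_y(x))\le C_1(1+\beta/\alpha)\gamma^2\phi^2\le\gamma\phi^2\le-\Delta_1V_y(x).
\]

Suppose instead that $V$ attains it. Then every $y\notin\CC$ has
$\gamma\phi(x-y)\le3Mh^2/\beta$, so $h|x-y|\ge2\varepsilon$ for small $h$. Since
$hm\to0$, the closed $\varepsilon$-neighborhood of $hx$ lies in $\Omega$. Therefore
\[
\beta h^{-4}\big(-\Delta_1V-q_\lambda(V)\big)(x)
=(-\Delta u-u^2-1)(hx)+o(1)\ge\eta-o(1)>0 .
\]
This proves the claim.

For small $\delta$ we have $\sigma(-\lambda/2)<v-4\gamma\le U<\frac1{10}$ everywhere. A
neighbor of $\CC$ outside $\CC$ is white or outside the maze, so $H_t\le U$ there at all
times. Induction with Eq.~\eqref{eq:comp} gives $H_t\le U$ on $\CC$.
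\end{proof}

\begin{proof}[Proof of Eq.~\eqref{eq:bug}]
Put $\rho_R=p^{\pi R^2/h^2}=\exp(-\kappa(R/R_*)^2/\sqrt\delta)$. For $R>R_*$, a given
disc of radius $R/h$ is black with probability $\rho_Re^{O(1/h)}$. Lemma~\ref{lem:on}
gives $\rb\ge\rho_Re^{-O(1/h)}$.

Now let $R<R_*$. At most $16^k$ connected families of $k$ tiles contain a given tile, as
one sees by walking around a spanning tree. So a rectangle with sides at most $2l$
contains a room with probability at most
\begin{equation}\label{eq:room}
4l^2\,16^k\,p^{km^2}\le\rho_Re^{O(1/h)} .
\end{equation}
Lemma~\ref{lem:off}, applied to the set of all black cells, gives
$\rb\le\rho_Re^{O(1/h)}$. Since $1/h=o(1/\sqrt\delta)$, letting $R\to R_*$ from each side
finishes the proof.
\end{proof}

\subsection{From bugs to classification errors}\label{sec:effect}

Write $\Phi(\rho)=\EE\min(1,\rho s)$. This function is increasing, with
$\Phi(K\rho)\le K\Phi(\rho)$ for $K\ge1$ and $\Phi(\rho)\ge p\rho$ for $\rho\le1$.

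Bugs are not independent of the central cluster, but revealing the maze block by block
supplies the independence we need. Partition the maze into blocks of at most $A$ cells.
Call a block \emph{visited} if it contains a cell of $T$ or a cell in or adjacent to the
central cluster. Let each block be \emph{marked} on some event that depends only on its
own cells, and let $P$ be the probability that some visited block is marked.

\begin{lemma}\label{lem:explore}
Let $0<\rho\le1$. If each block is marked with probability at most $\rho$, then
$P\le(32/p)\Phi(\rho)$. If each is marked with probability at least $\rho$, then
$P\ge\Phi(\rho)/(3A)$.
\end{lemma}

\begin{proof}
Repeatedly reveal a new block that contains a cell of $T$ or a neighbor of a cell already
known to be in the central cluster. This reveals exactly the visited blocks, and their
number $X$ satisfies $s/A\le X\le4s+4$. The first $j-1$ blocks determine whether
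$X\ge j$, and given them the $j$th block has its original distribution. Put
$J=\lceil1/\rho\rceil$, so that $1\le\rho J\le2$.

In the first case,
\[
P\le\PP(X>J)+\rho\sum_{j=1}^J\PP(X\ge j)\le2\rho\,\EE\min(X,J)
\le4\,\EE\min(1,\rho X)\le16\big(\Phi(\rho)+\rho\big).
\]
In the second, sum over the index of the first marked block:
\[
P\ge\rho\sum_{j=1}^J\big(\PP(X\ge j)-P\big)\ge\EE\min(1,\rho X)-2P
\ge\Phi(\rho)/A-2P.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Eq.~\eqref{eq:err}]
A sample is Unsolvable whenever $S$ is the middle of an all-white $4\times4$ square.
Apply Hoeffding's inequality to $\lfloor L/4\rfloor^2$ disjoint $4\times4$ squares.
Outside a set of mazes of probability $e^{-cL^2}$, we obtain
\begin{equation}\label{eq:unsolv}
\PP(\text{Unsolvable}\mid I)\ge c .
\end{equation}

For the upper bound fix $R<R_*$. In an Unsolvable sample, $H_0$ vanishes on the central
cluster and its neighbors. If that cluster contains no room, Lemma~\ref{lem:off} and the
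bound for white cells give $\sum_TH_n<\frac4{10}$, and the output is correct. An error
therefore requires a room in the central cluster.

A room spans at most $km\le l$ rows and at most $l$ columns. So it lies inside a block of
one of the four partitions cut by the grids of mesh $2l$ with offsets in $\{0,l\}^2$. In
each partition, mark the blocks that contain a room. Lemma~\ref{lem:explore} and
Eqs.~\eqref{eq:room} and~\eqref{eq:unsolv} give
\[
err\le e^{O(1/h)}\Phi(\rho_R).
\]

For the lower bound fix $R>R_*$. Partition the maze into rectangles with sides between
$\lceil3R/h\rceil$ and $2\lceil3R/h\rceil$, and fix a disc of radius $R/h$ in each. Mark a
block if the following cells in it are black: the disc, the row through the disc's center,
any row through $T$, and the block's boundary cells. These cells form a connected set, and
a block is marked with probability at least $\rho_Re^{-O(1/h)}$.

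If a marked block is visited, this set belongs to the central cluster. Indeed, either it
contains a cell of $T$, or a black path from $T$ reaches the block's boundary. By
Lemma~\ref{lem:on}, an activation above $\frac12$ appears in the disc within
$\delta^{-2}\le L^2$ layers. It reaches $T$ within $L^2$ further layers and stays there,
so the output is Solvable for every $S$. Lemma~\ref{lem:explore} and
Eq.~\eqref{eq:unsolv} give
\[
err\ge e^{-O(1/h)}\Phi(\rho_R)-e^{-cL^2}.
\]
The last term is negligible, because $L^2\ge\delta^{-2}$ and $\Phi(\rho_R)\ge p\rho_R$.
Let $R\to R_*$ in both bounds, using Eq.~\eqref{eq:bug} and
$\Phi(K\rho)\le K\Phi(\rho)$.
\end{proof}

\subsection{Critical mazes and the earlier predictions}

For critical site percolation on $\Z^2$ there is an $a\in(0,1)$ such that the cluster of a
given cell has at least $j$ cells with probability at most $Cj^{-a}$ (Kesten (1982),
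Chapter~8). Summing this bound gives $p_c\rho\le\Phi(\rho)\le C\rho^a$. Thus at $p=p_c$,
for small $\delta$, all $L\ge1/\delta$ and all $n\ge2L^2$,
\begin{equation}\label{eq:uniform}
e^{-C/\sqrt\delta}\le err\le e^{-c/\sqrt\delta}.
\end{equation}
This confirms the qualitative conclusion of RdB: the error has an essential singularity at
$\lambda_c$, with bounds that do not depend on the size of the maze.

To obtain exponents, RdB use the predicted cluster-size law. We state it as a hypothesis,
since we know of no proof for site percolation on the square lattice:
\[
\PP(s\ge j)\asymp j^{-5/91}\quad(1\le j\le L^{91/48}),\qquad \EE s=O(L^{43/24}).
\]
Under this hypothesis, summation gives
$\Phi(\rho)\asymp\rho\min(1/\rho,L^{91/48})^{86/91}$, and Eq.~\eqref{eq:err} becomes
\[
err=e^{o(1/\sqrt\delta)}\times
\begin{cases}
\rb^{5/91}, & \rb\ge L^{-91/48},\\[2pt]
\rb\,L^{2-5/24}, & \rb\le L^{-91/48}.
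\end{cases}
\]
As relations between $err$ and $\rb$, these are the two regimes of RdB.

The dependence on $\delta$ is different. With no hypothesis, Eq.~\eqref{eq:bug}
contradicts their Eq.~(1), $\rb\propto e^{-C'/\delta}$. Likewise, the lower bound in
Eq.~\eqref{eq:uniform} contradicts the exponentials in their Eqs.~(3) and~(4). The cause
is their linearization, which omits the terms $\alpha\delta$ and $\beta(H-v)^2$. In a
critical region both terms are as large as the Laplacian, and a black area of order
$\delta^{-1/2}$, far below $\delta^{-1}$, already produces a bug. This concerns the limit
$\delta\to0$ and does not dispute their numerical fit at $L=24$ and $L=36$.

\section{Conclusions}

The exact solution of Maze-testing follows, for all $\lambda\ge\lambda_c$, from a margin
of one half and the symmetry of the sigmoid. Below $\lambda_c$, monotonicity reduces the
failures of the network to the inequality $-\Delta u\ge u^2+1$, which determines both the
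power of $\delta$ and the constant in the bug density.

Theorem~\ref{thm:err} does not determine prefactors, and the exponents $5/91$ and $5/24$
remain conditional on the percolation law that RdB also assume. We have not addressed
their remarks on gradients and on general perturbations of the weights, or their
conjecture on neglect minima.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

A. Alvino, G. Trombetti and P.-L. Lions. Comparison results for elliptic and parabolic
equations via Schwarz symmetrization. \emph{Ann. Inst. H. Poincar\'e Anal. Non
Lin\'eaire} 7:37--65, 1990.

R. C. Carrasco, M. L. Forcada, M. \'A. Vald\'es-Mu\~noz and R. P. \~Neco. Stable encoding
of finite-state machines in discrete-time recurrent neural nets with sigmoid units.
\emph{Neural Computation} 12, 2000.

S. Earle, O. Yildiz, J. Togelius and C. Hegde. Pathfinding neural cellular automata.
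arXiv:2301.06820, 2023.

J. B. Keller. On solutions of $\Delta u=f(u)$. \emph{Comm. Pure Appl. Math.} 10:503--510,
1957.

H. Kesten. \emph{Percolation Theory for Mathematicians}. Birkh\"auser, 1982.

B. Knutson, A. Chyba Rabeendran, M. Ivanitskiy, J. Pettyjohn, C. Diniz-Behn, S. Wu Fung
and D. McKenzie. On logical extrapolation for mazes with recurrent and implicit networks.
arXiv:2410.03020, 2024.

E. Mitidieri and S. I. Pohozaev. A priori estimates and blow-up of solutions to nonlinear
partial differential equations and inequalities. \emph{Proc. Steklov Inst. Math.} 234,
2001.

C. W. Omlin and C. L. Giles. Stable encoding of large finite-state automata in recurrent
neural networks with sigmoid discriminants. \emph{Neural Computation} 8, 1996.

R. Osserman. On the inequality $\Delta u\ge f(u)$. \emph{Pacific J. Math.} 7:1641--1647,
1957.

Z. Ringel and R. de Bem. Critical percolation as a framework to analyze the training of
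deep networks. \emph{ICLR}, 2018. arXiv:1802.02154.

J. \v S\'{\i}ma. Analog stable simulation of discrete neural networks. \emph{Neural
Network World} 7:679--686, 1997.

A.-S. Sznitman. \emph{Brownian Motion, Obstacles and Random Media}. Springer, 1998.

C. Unger and W. Klein. Nucleation theory near the classical spinodal. \emph{Phys. Rev. B}
29:2698, 1984.

J. L. V\'azquez. Symmetrization and mass comparison for degenerate nonlinear parabolic and
related elliptic equations. \emph{Adv. Nonlinear Stud.} 5:87--131, 2005.
\par\endgroup

\appendix

\section{The critical disc}\label{app:disc}

\paragraph{Bounds on $R_*$.}
The function $u=-|x|^2$ satisfies Eq.~\eqref{eq:pde} on $D_1$, so $R_*\ge1$. Conversely,
let $u$ satisfy it on $D_R$. Put $\chi(x)=\chi_1(x/R)$ for a fixed nonzero
$\chi_1\in C_c^\infty(D_1)$. Integration by parts and Young's inequality give
\[
\int\chi^4(u^2+1)\le CR^{-2}\int\chi^2|u|\le\int\chi^4u^2+CR^{-2},
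\]
with constants independent of $R$. Since $\int\chi^4=cR^2$, this bounds $R$.

\paragraph{Proof of (A).}
We use the classical symmetrization theorem for a linear equation (Alvino et al. (1990);
V\'azquez (2005)). Let $\Omega$ be a bounded open set and $\Omega^*$ the centered disc of
the same area. For bounded $f\ge0$ on $\Omega$ and bounded $g\ge0$ on $\Omega^*$, write
$f\prec g$ if $\int\psi(f)\le\int\psi(g)$ for every convex nondecreasing $\psi$ on
$[0,\infty)$. This implies $\|f\|_\infty\le\|g\|_\infty$.

\begin{quote}
\emph{Let $\mu\ge0$, let $f\prec g$, and let $g$ be radial and nonincreasing. Let
$z\in H^1_0(\Omega)$ and $w\in H_0^1(\Omega^*)$ solve $-\Delta z+\mu z=f$ and
$-\Delta w+\mu w=g$. Then $z\prec w$, and $w$ is radial and nonincreasing.}
\end{quote}

Choose $\theta>1$ with $\theta R<R_*$, and a function $u_0$ satisfying Eq.~\eqref{eq:pde}
on a disc larger than $D_{\theta R}$. Then $\bar u(x)=\theta^2u_0(\theta x)$ satisfies
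$-\Delta\bar u\ge\bar u^2+\theta^4$ on the closure of $D_R$. Put $\eta=\theta^4-1$, and
take $M\ge1$ with $|\bar u|\le M$ there. In terms of $z=u+M$, the equation in (A) is
\[
-\Delta z+2Mz=z^2+M^2+\theta^4 .
\]
Let $\Omega$ have area at most $\pi R^2$. Starting from $z_0=0$, define
$z_{j+1}\in H^1_0(\Omega)$ by
\[
-\Delta z_{j+1}+2Mz_{j+1}=z_j^2+M^2+\theta^4,
\]
and define $w_j$ in the same way on $\Omega^*\subset D_R$. By the maximum principle both
sequences increase, and $w_j\le\bar u+M\le2M$.

The map $z\mapsto z^2+M^2+\theta^4$ is convex and increasing on $[0,\infty)$, so it
preserves $\prec$. The quoted theorem now gives $z_j\prec w_j$ by induction. Hence
$0\le z_j\le2M$, and by dominated convergence $u=\lim_jz_j-M$ is the required solution.
\qed

\section{The barrier around a white cell}\label{app:phi}

We prove (B). If $|z|=1$, then
$\Delta_1\phi(z)\ge\phi(0)-4\phi(z)=\frac45>\phi(z)^2$. Otherwise
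$w=|z|^2+\frac14\ge\frac94$. Pairing opposite neighbors and using the convexity of the
reciprocal,
\[
\sum_{z'\sim z}\phi(z')=\sum_{i=1}^2\frac{2(w+1)}{(w+1)^2-4z_i^2}
\ge\frac{4(w+1)}{(w+1)^2-2|z|^2}=\frac{4(w+1)}{w^2+\frac32}.
\]
Subtracting $4/w$ gives
\[
\Delta_1\phi(z)\ge\frac{4w-6}{w(w^2+\frac32)}\ge\frac1{w^2}.
\]
The last step is equivalent to $w(w-2)\ge\frac12$, which holds for $w\ge\frac94$. \qed

\end{document}
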